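\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mbi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\osc}{osc}

\title{Marginal stability of linear predictive coding hierarchies\\ with time-dependent or layer-dependent hyper-parameters}
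\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a perceptual hierarchy, the strengths of the feedforward drive ($\beta$), of the feedforward error correction ($\alpha$) and of the feedback error correction ($\lambda$) may change over time and differ between areas. Faye, Fouilh\'e and VanRullen studied the stability of such a hierarchy through Thom\'ee's theorem, which requires constant coefficients. We remove this requirement in time and, separately, in depth, for scalar linear recurrences (identity connection matrices), with no smoothness or smallness assumption on the variations. In time, we consider any sequence of amplification factors that are uniformly analytic, bounded by one on the real line, and uniformly away from being unimodular. We obtain a necessary and sufficient condition for marginal stability, uniform in the starting step, and we determine the stability constant up to a factor depending only on these uniform bounds. Thom\'ee's theorem is the case of a constant sequence. In depth, we show that every predictive coding network with nonnegative hyper-parameters satisfying $\max(\alpha_j,\beta_j)+\lambda_j\leq1-\eps$ in each layer is marginally stable, with a constant depending only on $\eps>0$. The threshold is sharp: any layer with $\beta<1$ and $\max(\alpha,\beta)+\lambda>1$ can be alternated with a layer below the threshold to produce exponential growth.
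\end{abstract}

\section{Introduction}

Predictive coding describes the sensory cortex as a chain of areas, or layers, each of which predicts the activity of the layer below and is corrected by the resulting error \cite{RB99}. The same principle has been built into deep neural networks. For instance, Choksi et al.\ \cite{Choksi} update each layer with a feedforward drive, a memory term and two error corrections, weighted by hyper-parameters that may depend on the layer. Since signals circulate in both directions, one must ask whether activity stays bounded.

Faye, Fouilh\'e and VanRullen \cite{FFV} addressed this question for a linear version of the model with constant hyper-parameters. Their Theorem~1 gives a condition on the amplification factor under which the network is marginally stable, that is, bounded in the maximum norm uniformly in time. In their discussion, they observe that hyper-parameters can vary dynamically in the brain, and they list the similarity of successive layers as a limitation. A later study by Alamia et al.\ \cite{ADFV} turns to nonlinear activation functions.

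The stability theorem goes back to Thom\'ee \cite{Thomee}, who also proved a converse. When it does not apply, growth rates were found by Hedstrom \cite{Hedstrom} and Girard \cite{Girard71}; see also \cite{BTW}. Systems were studied by Serdyukova \cite{Serd}. More recently, the theorem has been refined into pointwise bounds and local limit theorems \cite{DSC,RSC,CF22,Coeuret}. These are now available at every order, in one dimension by Coulombel and Faye \cite{CF24} and in several dimensions by Alves, Randles and Valdovinos \cite{ARV}. All of these results concern the powers of one convolution operator. Variable coefficients are classically handled by comparison with frozen ones, for schemes that approximate a differential equation with regular coefficients over a bounded time interval \cite{Thomee,Widlund,Osher}. That approach does not suit a neural network, where consecutive layers or steps may differ by an amount of order one and the number of steps is unlimited.

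We prove two results for such variations, in the case of identity connection matrices. Theorem~\ref{thm:time} concerns general scalar recurrences whose amplification factor changes arbitrarily at each step within a uniformly analytic and dissipative class. Such a recurrence is marginally stable exactly when the dispersion accumulated by a band of frequencies, before its amplitude is halved, stays bounded. This contains \cite[Theorem~1]{FFV}, and it also covers stable recurrences in which every single step is unstable when iterated alone. Theorem~\ref{thm:depth} concerns the predictive coding network with hyper-parameters that depend arbitrarily on the layer. There is then no amplification factor and, in general, no positivity. We find a region of hyper-parameters, maximal up to its boundary, such that layers taken from any compact part of it can be combined freely. This region excludes some layers that are marginally stable when used throughout the network.

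\section{Model description}

With identity connection matrices, the activity $e_j^n$ of layer $j$ at step $n$ in the model of \cite{FFV} obeys
\begin{equation}\label{model}
e_j^{n+1}=\beta e_{j-1}^{n+1}+\alpha e_{j-1}^n+(1-\alpha-\beta-\lambda)e_j^n+\lambda e_{j+1}^n,\qquad j\in\Z,
\end{equation}
where $\alpha,\lambda\geq0$ and $0\leq\beta<1$. We solve it in $\ell^\infty(\Z)$, and $\|\cdot\|$ denotes the norm of this space and the associated operator norm. The recurrence is \emph{marginally stable} if $\|e^n\|\leq C\|e^0\|$ with $C$ independent of $n$ and $e^0$. Its amplification factor is
\begin{equation}\label{rho}
\rho(\theta)=\frac{\alpha e^{-\mbi\theta}+1-\alpha-\beta-\lambda+\lambda e^{\mbi\theta}}{1-\beta e^{-\mbi\theta}}.
\end{equation}
Theorem~1 of \cite{FFV} asserts marginal stability when $|\rho|<1$ outside finitely many points $\theta_k$, at which $|\rho(\theta_k)|=1$ and
\begin{equation}\label{thomee}
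\frac{\rho(\theta_k+\theta)}{\rho(\theta_k)}=\exp\left(-\mbi b_k\theta-\sigma_k\theta^{2\mu_k}+O(|\theta|^{2\mu_k+1})\right),
\end{equation}
with $b_k\in\R$, $\Re\sigma_k>0$ and $\mu_k\geq1$ an integer. For \eqref{model}, this applies when $\alpha,\lambda>0$ and $\alpha+\lambda\leq1$.

In Section~\ref{sec:time} the coefficients depend on $n$, and in Section~\ref{sec:depth} they depend on $j$. The two sections are independent. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{The time-dependent case}\label{sec:time}

\subsection{Marginal stability on an infinite depth network}

For $M>1$, let $\mathscr A_M$ be the set of $2\pi$-periodic functions $\rho$ that are holomorphic and bounded by $M$ in the strip $|\Im\theta|<1/M$, and satisfy
\[
\max_{\R}|\rho|\leq1,\qquad \min_{\R}|\rho|\leq1-\frac1M.
\]
Every analytic amplification factor satisfying the hypotheses of \cite[Theorem~1]{FFV} belongs to some $\mathscr A_M$. Take a finite or infinite sequence $\rho_1,\rho_2,\dots$ in $\mathscr A_M$, write $\rho_n(\theta)=\sum_ja_j^ne^{-\mbi j\theta}$, and consider
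\begin{equation}\label{timemodel}
e_j^{n}=\sum_{\ell\in\Z}a^n_{j-\ell}\,e_\ell^{n-1},\qquad j\in\Z.
\end{equation}
The fundamental solution $\G^{m,n}$ between steps $m$ and $n$ is given by
\[
\Phi_{m,n}(\theta):=\rho_{m+1}(\theta)\cdots\rho_n(\theta)=\sum_{j\in\Z}\G_j^{m,n}e^{-\mbi j\theta}.
\]
The best constant in $\|e^n\|\leq C\|e^m\|$, over all starting steps $m\leq n$ and all data $e^m$, is
\[
\cS:=\sup_{0\leq m\leq n}\|\G^{m,n}\|_{\ell^1(\Z)}\in[1,\infty].
\]
We call \eqref{timemodel} marginally stable if $\cS<\infty$.

Where $\rho_n\neq0$, let $c_n(\theta):=-\Im\left(\rho_n'(\theta)/\rho_n(\theta)\right)$. This is the speed at which step $n$ moves a wave packet of frequency $\theta$. In this section, $I$ denotes a closed real interval with $0<|I|\leq2\pi$, and $\osc_I=\max_I-\min_I$. We say that $I$ is \emph{admissible} for $(m,n)$ if $|\Phi_{m,n}|\geq1/2$ on $I$. We set
\[
\K:=\sup\left\{|I|\,\osc_I\,(c_{m+1}+\dots+c_n)\ :\ m<n,\ I\text{ admissible for }(m,n)\right\},
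\]
with $\sup\emptyset=0$. A packet with frequencies in $I$ has width of order $1/|I|$, so $\K$ measures its spreading relative to that width.

\begin{thm}\label{thm:time}
For each $M>1$ there is $C_M>0$ such that, for every sequence in $\mathscr A_M$,
\[
C_M^{-1}\sqrt{1+\K}\leq\cS\leq C_M\sqrt{1+\K}.
\]
In particular, \eqref{timemodel} is marginally stable if and only if $\K<\infty$.
\end{thm}

The points where $|\rho_n|=1$ may move, merge or change order from one step to the next. Since finite sequences are allowed, the theorem also gives the order of growth of $\cS$ with the time horizon. In the proof, constants depend only on $M$ unless stated otherwise.

\subsection{Study of the amplification factor functions}

We first record a standard consequence of analyticity.

\begin{lem}\label{lem:poly}
Let $\Lambda\geq1$. Let $f$ be $2\pi$-periodic, holomorphic and bounded by $\Lambda$ in $|\Im\theta|<1/M$, and real on $\R$, with $\max_\R|f|\geq1/\Lambda$. There are $N\geq1$ and $C$, depending only on $M$ and $\Lambda$, such that $f$ has at most $C$ real zeros per period and, for every $I$,
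\[
|I|^N+\max_I|f|+|I|\max_I|f'|\leq\frac C{|I|}\int_I|f|.
\]
\end{lem}

\begin{proof}
By Montel's theorem these functions form a compact family, and none of them vanishes to infinite order at a point. Hence there are $N$ and $c$ with $\max_{0\leq p\leq N}|f^{(p)}(\theta)|\geq c$ for all $f$ in the family and all real $\theta$. Derivatives of each order are uniformly bounded on $\R$. So on every interval of some fixed length, one derivative of order at most $N$ has no zero, and Rolle's theorem bounds the number of zeros of $f$.

For $I=[\theta_0,\theta_0+h]$ with $h\leq1$, Taylor's formula gives $f(\theta_0+hx)=\Pi(x)+O(h^{N+1})$ in $C^1([0,1])$. Here $\Pi$ is a polynomial of degree at most $N$ with a coefficient of modulus at least $ch^N$. All norms on such polynomials are equivalent, so the inequality holds for $h\leq h_0$, with $h_0$ small and fixed. For $h>h_0$, the left side is bounded, and the case $h=h_0$ gives $\int_I|f|\geq c$.
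\end{proof}

The lemma applies to $d_k(\theta):=1-\rho_k(\theta)\overline{\rho_k(\bar\theta)}$, which equals $1-|\rho_k|^2\in[0,1]$ on $\R$. Fix $m<n$, and put $\nu:=n-m$, $\Phi:=\Phi_{m,n}$ and $D:=d_{m+1}+\dots+d_n$. On $\R$ we have $|\rho_k|\leq e^{-d_k/2}$, hence $|\Phi|\leq e^{-D/2}$. Summing the inequality of the lemma over $k$ gives
\begin{equation}\label{sumd}
\nu|I|^N+\sum_{k=m+1}^n\left(\max_Id_k+|I|\max_I|d_k'|\right)\leq C\max_ID.
\end{equation}

\subsection{Bounds on the fundamental solution: proof of Theorem~\ref{thm:time}}

As for constant coefficients \cite{Hedstrom,BTW}, the upper bound uses an inequality of Carlson--Beurling type and the lower bound uses van der Corput's lemma. Since there is no fixed point around which to expand, we localize on the level sets of $D$.

\paragraph{Upper bound.} Let $f=\sum_jf_je^{-\mbi j\theta}$ be a Lipschitz function on the circle, let $v\in\R$ and let $R\geq1$. The Cauchy--Schwarz inequality with weight $R^2+(j-v)^2$ gives
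\[
\Big(\sum_j|f_j|\Big)^2\leq C\left(R\|f\|_{L^2}^2+R^{-1}\|f'+\mbi vf\|_{L^2}^2\right).
\]
Suppose that $f$ is supported in $I$, with $|f|\leq E$ and $|f'+\mbi vf|\leq E\Lambda/|I|$ for some $\Lambda\geq1$. The choice $R=2\pi\Lambda/|I|$ yields
\begin{equation}\label{carlson}
\sum_j|f_j|\leq CE\sqrt\Lambda.
\end{equation}

Let $\sum_{p\geq0}\chi_p=1$ be a smooth nonnegative partition of unity on $[0,\infty)$. Writing $y=2^{p+1}$, we require $\chi_p$ to be supported in $[y/4-1,y]$ with $|\chi_p'|\leq C/y$. We claim that $\chi_p(D)\Phi$ is a sum of at most $C$ Lipschitz functions on the circle, each of the form
\[
f=\mathbf 1_I\,\chi_p(D)\,\Phi,\qquad\text{with}\quad\max_ID\leq Cy.
\]
By \eqref{sumd}, $\max_\R D\geq c_*\nu$ for some $c_*>0$. If $y>c_*\nu/2$, we take for $I$ a full period, since $D\leq\nu$. Otherwise Lemma~\ref{lem:poly} applies to $(D-y)/\nu$. The set $\{D<y\}$ then has at most $C$ components on the circle, and we take their closures.

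Fix such an $I$, and give the index $k$ the weight $\max_Id_k$. Going from left to right, split $\{m+1,\dots,n\}$ into blocks. Each block is either a single index of weight greater than $3/4$, or a maximal run of total weight at most $3/4$. Two consecutive blocks weigh more than $3/4$ together, so by \eqref{sumd} there are at most $Cy$ blocks.

Let $\Phi_B$ be the product of the $\rho_k$ over a block $B$. There is $v_B\in\R$ such that
\begin{equation}\label{block}
|\Phi_B'+\mbi v_B\Phi_B|\leq C(1+\K)/|I|\quad\text{on }I.
\end{equation}
For a block of the first kind, take $v_B=0$. For a block of the second kind, $|\Phi_B|^2\geq1-\sum_Bd_k\geq1/4$ on $I$, so $I$ is admissible for $B$. Moreover,
\[
\frac{\Phi_B'}{\Phi_B}=-\sum_{k\in B}\frac{d_k'}{2|\rho_k|^2}-\mbi\sum_{k\in B}c_k.
\]
The first sum is $O(1/|I|)$ by Lemma~\ref{lem:poly}, and the second oscillates by at most $\K/|I|$. Taking for $v_B$ any value of the second sum on $I$ proves \eqref{block}.

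Every block has weight at most $1$, so the product of all the other blocks is bounded by $e^{(1-D)/2}$ on $I$. Also $|D'|\leq Cy/|I|$ on $I$ by \eqref{sumd}. With $v=\sum_Bv_B$, the product rule gives
\[
|f|\leq Ce^{-y/8},\qquad|f'+\mbi vf|\leq C(1+\K)\,y\,e^{-y/8}/|I|.
\]
By \eqref{carlson}, $\sum_j|f_j|\leq C\sqrt{(1+\K)y}\,e^{-y/8}$. Summing over $I$ and $p$ gives $\|\G^{m,n}\|_{\ell^1}\leq C\sqrt{1+\K}$.

\paragraph{Lower bound.} Let $I=[\theta_0,\theta_0+h]$ be admissible for $(m,n)$. On $I$, write $\Phi=|\Phi|e^{-\mbi\varphi}$ with $\varphi'=c_{m+1}+\dots+c_n$, and put $\kappa:=h\osc_I\varphi'$. Since $\cS\geq1$, it is enough to prove $\cS\geq c\sqrt\kappa$ when $\kappa$ exceeds a large constant.

We have $D\leq\log4$ on $I$, so $\nu h^N\leq C$ by \eqref{sumd}. Each $|\rho_k|$ is at least $1/2$ on $I$, so $|\varphi^{(N+2)}|\leq C\nu$ there. Therefore $g(x):=h^2\varphi''(\theta_0+hx)$ differs on $[0,1]$ by at most $C$ from a polynomial of degree less than $N$. Also $\max|g|\geq\kappa$. A polynomial of bounded degree keeps at least half of its maximal modulus on a subinterval of fixed length. Thus, for $\kappa$ large, there is an interval $J\subset I$ with $|J|\geq ch$ on which $|\varphi''|\geq\kappa/(4h^2)$.

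Van der Corput's lemma states that $|\int_Je^{\mbi\psi}|\leq8\Lambda^{-1/2}$ when $\psi$ is real and $|\psi''|\geq\Lambda$ on $J$. Hence
\[
\frac{ch}2\leq\int_J|\Phi|\,\md\theta=\sum_j\G_j^{m,n}\int_Je^{\mbi(\varphi(\theta)-j\theta)}\md\theta\leq\frac{16h}{\sqrt\kappa}\,\cS.
\]
This completes the proof of Theorem~\ref{thm:time}.\qed

\subsection{A class of examples}

When the tangency points are fixed, the criterion becomes a condition on partial sums of Taylor coefficients.

\begin{cor}\label{cor:sums}
Let $(\rho_n)_{n\geq1}$ lie in $\mathscr A_M$. Suppose that there are points $\theta_1,\dots,\theta_K$, distinct modulo $2\pi$, integers $\mu_k\geq1$ and $\kappa>0$ such that, for all $n$, all $k$ and all real $\theta$,
\[
|\rho_n(\theta_k)|=1,\qquad|\rho_n(\theta)|\leq\exp\left(-\kappa\min_{1\leq i\leq K}\operatorname{dist}(\theta,\theta_i+2\pi\Z)^{2\mu_i}\right).
\]
Suppose also that, with real coefficients $b_{n,k,p}$,
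\[
\frac{\rho_n(\theta_k+\theta)}{\rho_n(\theta_k)}=\exp\Big(-\mbi\sum_{p=1}^{2\mu_k-1}b_{n,k,p}\,\theta^p+O(\theta^{2\mu_k})\Big)\quad\text{as }\theta\to0.
\]
Then \eqref{timemodel} is marginally stable if and only if there is $C$ such that
\begin{equation}\label{sums}
\Big|\sum_{i=m+1}^nb_{i,k,p}\Big|\leq C(n-m)^{p/(2\mu_k)}\quad\text{for all }m<n,\text{ all }k\text{ and }2\leq p<2\mu_k.
\end{equation}
\end{cor}

\begin{proof}
By Cauchy's estimates, the expansions are uniform in $n$ and can be differentiated. Bounded values of $\nu=n-m$ contribute a bounded amount to $\K$ and to \eqref{sums}. Let $\nu$ be large and $h_k:=\nu^{-1/(2\mu_k)}$. Modulo $2\pi$, every admissible interval lies in some $[\theta_k-Ch_k,\theta_k+Ch_k]$, and each $[\theta_k-ch_k,\theta_k+ch_k]$ is admissible. For bounded $x$,
\[
h_k\sum_{i=m+1}^nc_i(\theta_k+h_kx)=\sum_{p=1}^{2\mu_k-1}p\,x^{p-1}\,h_k^p\sum_{i=m+1}^nb_{i,k,p}+O(1).
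\]
So $\K<\infty$ exactly when the nonconstant coefficients of these polynomials in $x$ are bounded. This is \eqref{sums}.
\end{proof}

Under \eqref{thomee}, all the sums in \eqref{sums} vanish, and we recover \cite[Theorem~1]{FFV}. For an example that cannot be decided by freezing the coefficients, take signs $\varsigma_n=\pm1$ and
\[
\rho_n(\theta)=1-\tfrac12\sin^4(\theta/2)+\tfrac{\mbi}2\,\varsigma_n\sin^2(\theta/2)\sin\theta.
\]
With $x=\sin^2(\theta/2)$, we have $|\rho_n|^2=1-x^2(1-x+\frac34x^2)\leq1-\frac23x^2$. The corollary applies with $\theta_1=0$, $\mu_1=2$, $b_{n,1,2}=0$ and $b_{n,1,3}=-\varsigma_n/8$. Neither constant choice of sign is marginally stable. A sequence of signs is marginally stable exactly when $|\varsigma_{m+1}+\dots+\varsigma_n|=O((n-m)^{3/4})$.

\begin{cor}\label{cor:timemodel}
Let $\eps>0$, and let the hyper-parameters in \eqref{model} depend arbitrarily on $n$, with $\alpha_n,\lambda_n\geq\eps$, $\alpha_n+\lambda_n\leq1$ and $0\leq\beta_n\leq1-\eps$. Then the recurrence is marginally stable, with a constant depending only on $\eps$.
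\end{cor}

\begin{proof}
The computation in \cite[Section~3.1.1]{FFV} gives, for \eqref{rho},
\[
1-|\rho(\theta)|^2=\frac{2(1-\cos\theta)\left[(\alpha+\beta+\lambda)(1-\alpha-\lambda)+2\alpha\lambda(1+\cos\theta)\right]}{|1-\beta e^{-\mbi\theta}|^2}\geq\eps^2\sin^2\theta.
\]
Thus the $\rho_n$ lie in a class $\mathscr A_M$ depending only on $\eps$, and admissible intervals satisfy $\nu|I|^2\leq C$. On such an interval $|c_k'|\leq C$, so $\K\leq C$.
\end{proof}

\section{The layer-dependent case}\label{sec:depth}

\subsection{The stability region}

We now let equation \eqref{model} at layer $j$ use its own triple $(\alpha_j,\beta_j,\lambda_j)$, constant in time, with $\sup_j\beta_j<1$. Put $m_j:=1-\alpha_j-\beta_j-\lambda_j$ and
\[
(\bB u)_j:=u_j-\beta_ju_{j-1},\qquad(\bL u)_j:=(\alpha_j+\beta_j)(u_{j-1}-u_j)+\lambda_j(u_{j+1}-u_j).
\]
The operator $\bB$ is invertible on $\ell^\infty(\Z)$, and the model reads $e^{n+1}=\bT e^n$ with $\bT:=\Id+\bB^{-1}\bL$. Define
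\[
\cP_\eps:=\left\{(\alpha,\beta,\lambda)\in[0,1]^3\ :\ \max(\alpha,\beta)+\lambda\leq1-\eps\right\}.
\]

\begin{thm}\label{thm:depth}
\begin{enumerate}
\item[(a)] For each $\eps\in(0,1/2]$ there is $C_\eps$ such that, if $(\alpha_j,\beta_j,\lambda_j)\in\cP_\eps$ for all $j\in\Z$, then
\[
\sup_{j\in\Z}|e_j^n|\leq C_\eps\sup_{j\in\Z}|e_j^0|,\qquad n\geq0.
\]
\item[(b)] Let $\alpha,\lambda\geq0$ and $0\leq\beta<1$ satisfy $\max(\alpha,\beta)+\lambda>1$, and use this triple in the even layers. There is a triple in some $\cP_\eps$, $\eps>0$, whose use in the odd layers gives a bounded initial sequence for which $\|e^n\|$ grows exponentially.
\end{enumerate}
\end{thm}

When all $m_j\geq0$, the matrix $\bT$ is stochastic and (a) is immediate. In $\cP_\eps$, however, $m_j$ and the diagonal entries of $\bT$ can be as low as $-1+2\eps$. The value $\eps=0$ cannot be allowed in (a). Indeed, for the constant triple $(1,\beta,0)$ with $0<\beta<1$, the factor \eqref{rho} is an automorphism of the disk in the variable $e^{-\mbi\theta}$, and $\|\bT^n\|$ is of order $\sqrt n$ \cite{Girard73}.

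The role of the amplification factor is now played by $\bA(z):=\bB(z-\bT)=(z-1)\bB-\bL$. The sequence $z^nu_j$ solves the model when, at every layer,
\begin{equation}\label{harm}
(\bA(z)u)_j=(z-m_j)u_j-(\alpha_j+\beta_jz)u_{j-1}-\lambda_ju_{j+1}=0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(b)]
First use $(1,0,0)$ in the odd layers. Take $u_0=1$, $u_1=1/z$ and $u_{j+2}=\varsigma u_j$, where $\varsigma=\pm1$ satisfies $\varsigma(\alpha-\beta)=|\alpha-\beta|$. Then \eqref{harm} reduces to
\[
z^2-(1-\alpha-\beta-\lambda)z-\varsigma(\alpha+\beta z)-\lambda=0.
\]
At $z=-1$, the left side equals $2(1-\lambda-\max(\alpha,\beta))<0$, so there is a root $z<-1$. It is an eigenvalue of $\bT$ on the space of $4$-periodic sequences. By continuity, an eigenvalue of modulus greater than $1$ persists when the odd layers use $(1-\eps,0,0)\in\cP_\eps$ with $\eps$ small.
\end{proof}

From now on all triples lie in $\cP_\eps$. The proof of (a) has three steps. We first prove an approximate maximum principle for \eqref{harm} on the unit circle. We then use it to represent the resolvent near $z=1$ by a random walk whose steps are dissipative on average. Finally, we estimate $\bT^n$ along the paths of this walk.

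\subsection{Study of the time-harmonic solutions}

Fix $z=e^{2\mbi\vt}$ with $0<\vt<\pi/2$, and put $s:=e^{\mbi\vt}$, $\zeta:=1/z$ and $F_j:=u_j-\zeta u_{j+1}$. The modulus of a solution of \eqref{harm} can have interior maxima, so we work instead with
\[
N_j:=\max(N_j^+,N_j^-),\qquad N_j^+:=\min_{t\geq0}|u_j-tF_j|,\qquad N_j^-:=\min_{t\geq0}|u_j+tsF_j|.
\]
When $u_j\neq0$, let $\xi:=F_j/u_j$. We assign to $j$ a type and an angle $\phi\in[0,\vt/2]$.
\begin{itemize}
\item Type $(+)$: either $\Re\xi\leq0$ and $\phi=0$, or $\arg\xi=\pi/2-\phi$ with $0<\phi\leq\vt/2$.
\item Type $(-)$: either $-\pi/2<\arg\xi\leq\pi/2-\vt$ and $\phi=0$, or $\arg\xi=\pi/2-\vt+\phi$ with $0<\phi<\vt/2$.
\end{itemize}
These cases cover all values of $\xi$. The quantity $\min_{t\geq0}|1+tw|$ equals $1$ if $\Re w\geq0$, and equals $\cos\phi$ if $|\arg w|=\pi/2+\phi$. It follows that
\begin{equation}\label{Nphi}
N_j=|u_j|\cos\phi,
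\end{equation}
and that $N_j=N_j^\pm$ when $j$ has type $(\pm)$.

\begin{lem}\label{lem:step}
Let $u_j\neq0$.
\begin{enumerate}
\item[(i)] If $j$ has type $(-)$ and \eqref{harm} holds at $j$, then $N_{j-1}>N_j$.
\item[(ii)] If $j$ has type $(+)$ and \eqref{harm} holds at $j+1$, then $N_{j+1}\geq N_j$ and $|u_{j+2}|>N_j$. If moreover $N_{j+1}=N_j$, then $|u_{j+1}|=N_j$.
\end{enumerate}
\end{lem}

\begin{proof}
We normalize $u_j=1$, so that $N_j=\cos\phi$. Let $k$ be the layer where \eqref{harm} is assumed, with triple $(\alpha,\beta,\lambda)$. Put
\[
a:=\frac\alpha{1-\lambda}\in[0,1),\qquad b:=\frac\beta{1-\lambda}\in[0,1),\qquad l:=\frac\lambda{1-\lambda},\qquad q:=a+b-1<a.
\]
After division by $(1-\lambda)z$, the equation becomes
\begin{equation}\label{QA}
Qu_k-Au_{k-1}+lF_k=0,\qquad Q:=1+q\zeta,\qquad A:=b+a\zeta.
\end{equation}
Let $P:=Q-\zeta A=(1-\zeta)(1+a\zeta)$. For $x\in[0,1)$, the angle $\gamma_x:=-\arg(1+x\zeta)$ lies in $[0,\vt)$ and increases with $x$. Since $\arg(1-\zeta)=\pi/2-\vt$, we have $\arg P=\pi/2-\vt-\gamma_a$. Moreover,
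\begin{align}
q\leq0&\quad\Longrightarrow\quad\Re Q>|A|\quad\text{and}\quad0\leq\arg Q\leq\pi/2-\vt,\label{qneg}\\
q>0&\quad\Longrightarrow\quad|Q|>|A|\quad\text{and}\quad\arg Q=-\gamma_q\in(-\gamma_a,0).\label{qpos}
\end{align}
For \eqref{qneg}, write $Q=a+b+|q|(1-\zeta)$ and use $|A|\leq a+b$. The latter inequality is strict if $q=0$, because then $a,b>0$. For \eqref{qpos}, use $|Q|^2-|A|^2=4(1-a)(1-b)\sin^2\vt$.

\medskip
\emph{Proof of (i).} For $t\geq0$, put $\mu:=1+ts$, $\gamma:=\arg\mu\in[0,\vt)$ and $U:=Q+tsP$. From \eqref{QA} we get $Au_{j-1}=Q+l\xi$ and $AF_{j-1}=P+l\xi$, so
\[
A(u_{j-1}+tsF_{j-1})=U+l\mu\xi.
\]
We show that the right side has modulus at least $\Re Q\cos\phi$ if $q\leq0$, and at least $|Q|\cos\phi$ if $q>0$. By \eqref{qneg} and \eqref{qpos}, this forces $A\neq0$ and $N_{j-1}^->\cos\phi$. Note that $\arg(sP)=\pi/2-\gamma_a$.

Let $q\leq0$. The arguments of $sP$ and of $\mu\xi$ are within $\pi/2$ of $\phi$, and $\Im Q\geq0$. Hence
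\[
|U+l\mu\xi|\geq\Re\left(e^{-\mbi\phi}(U+l\mu\xi)\right)\geq\Re(e^{-\mbi\phi}Q)\geq\Re Q\cos\phi.
\]

Let $q>0$. The argument of $sP$ is within $\pi/2$ of that of $Q$. If $\arg(\mu\xi)\leq\pi/2-\gamma_q$, the same holds for $\mu\xi$, and projecting on the direction of $Q$ gives $|U+l\mu\xi|\geq|Q|$. Otherwise $\arg(\mu\xi)>\arg U$, since $\arg U\in[-\gamma_q,\pi/2-\gamma_a]$. We compute
\[
\Im(sU\bar\mu)=(1-q)\sin\vt+t(2-b)\sin2\vt+t^2\Im(sP)\geq0.
\]
As $\vt+\arg U-\gamma\in(-\pi/2,\pi)$, this gives $\arg U\geq\gamma-\vt$. Therefore $0<\arg(\mu\xi)-\arg U\leq\pi/2+\phi$, and
\[
|U+l\mu\xi|\geq|U|\cos\phi\geq|Q|\cos\phi.
\]

\emph{Proof of (ii).} We have $\zeta u_{j+1}=1-\xi$, and \eqref{QA} gives $-l\zeta F_{j+1}=P-Q\xi$. By \eqref{qneg} and \eqref{qpos}, $\arg(P/Q)\in(-\pi/2,\pi/2-\vt]$. Since $j$ has type $(+)$, we have $\xi\neq P/Q$, so $l>0$. Put
\[
Z(t):=\zeta(u_{j+1}-tlF_{j+1})=1+tP-(1+tQ)\xi.
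\]
Then $N_{j+1}^+=\min_{t\geq0}|Z(t)|$, $|Z(0)|=|u_{j+1}|$ and $|Z(1/l)|=|u_{j+2}|$. All three claims follow once we show that $|Z(t)|>\cos\phi$ for $t>0$. The formula for $\arg P$ gives
\begin{equation}\label{Ppos}
\Re\left(e^{\mbi(\phi+\gamma)}P\right)>0\qquad\text{for }0\leq\gamma\leq\gamma_a.
\end{equation}

If $q\leq0$ and $\phi=0$, write $Z=(1+tQ)(1-\xi)-t\zeta A$. Since $|1-\xi|\geq1$, we get $|Z|\geq1+t(\Re Q-|A|)>1$.

If $q\leq0$ and $\phi>0$, then $e^{\mbi\phi}\xi=\mbi|\xi|$, and
\[
\Re(e^{\mbi\phi}Z)=\cos\phi+t\Re(e^{\mbi\phi}P)+t|\xi|\Im Q>\cos\phi.
\]

If $q>0$, let $\gamma:=-\arg(1+tQ)=\gamma_{tq/(1+t)}\in(0,\gamma_a)$. Choose $t'\in(0,t)$ with $t'a/(1+t')=tq/(1+t)$. Then $\mu':=1+t'(1+a\zeta)$ has argument $-\gamma$ and modulus at least $1$, and $1+t'P=\zeta+\mu'(1-\zeta)$. Using first $\Re(e^{\mbi\phi}\xi)\leq0$ and then \eqref{Ppos}, we obtain
\begin{align*}
|Z|&\geq\Re\left(e^{\mbi(\phi+\gamma)}(1+tP)\right)\geq\Re\left(e^{\mbi(\phi+\gamma)}(1+t'P)\right)\\
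&=\cos(2\vt-\phi-\gamma)+|\mu'|\left(\cos\phi-\cos(2\vt-\phi)\right)>\cos\phi.
\end{align*}
The last step holds because $\phi<2\vt-\phi<\pi$ and $0<2\vt-\phi-\gamma<2\vt-\phi$.
\end{proof}

\begin{lem}\label{lem:max}
Let $z=e^{\mbi\omega}$ with $0<\omega<\pi$. If \eqref{harm} holds for $j_-<j<j_+$, then for these $j$,
\[
|u_j|\leq\frac{\max(|u_{j_-}|,|u_{j_+}|)}{\cos(\omega/4)}.
\]
\end{lem}

\begin{proof}
Set $N_{j_+}:=|u_{j_+}|$, and let $k$ be the largest index at which $N$ attains its maximum on $[j_-,j_+]$. We may assume $N_k>0$. Suppose that $k$ is interior. Type $(-)$ is excluded by Lemma~\ref{lem:step}(i). Type $(+)$ gives $N_{k+1}\geq N_k$, by Lemma~\ref{lem:step}(ii) if $k+1<j_+$, and because $|u_{k+1}|=|u_k-F_k|\geq N_k^+$ if $k+1=j_+$. This contradicts the choice of $k$. So $k$ is an endpoint, and \eqref{Nphi} concludes the proof, as $\phi\leq\vt/2=\omega/4$.
\end{proof}

\begin{lem}\label{lem:circle}
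If $|z|=1$ and $z\neq1$, then $z-\bT$ is bounded below on $\ell^\infty(\Z)$.
\end{lem}

\begin{proof}
It suffices to treat $\bA(z)$. The matrix $\bA(-1)$ is diagonally dominant, since $1+m_j-|\alpha_j-\beta_j|-\lambda_j\geq2\eps$. By conjugation, we may therefore assume $z=e^{2\mbi\vt}$ with $0<\vt<\pi/2$.

Suppose that $\bA(z)$ is not bounded below. We use the usual limit operator argument: translate a sequence of approximate null vectors of norm $1$ so that $|u_0|\geq1/2$, and extract pointwise limits of these vectors and of the translated hyper-parameters. This gives a nonzero bounded solution of \eqref{harm} on $\Z$, for some triples in $\cP_\eps$.

Consider all pairs made of a sequence in $\cP_\eps$ and a corresponding solution with $\|u\|\leq1$. They form a translation invariant set that is compact for pointwise convergence. On this set $N_0$ is upper semicontinuous, since $N_0^\pm$ are infima of continuous functions. So $N_0$ attains a maximum $N_*>0$. For a maximizing pair, $N_j\leq N_*=N_0$ for all $j$.

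If $N_j=N_*$, Lemma~\ref{lem:step} shows that $j$ has type $(+)$, that $N_{j+1}=N_*$, and that $|u_{j+1}|=N_*<|u_{j+2}|$. Taking $j=0$ gives $|u_2|>N_*$, and taking $j=1$ gives $|u_2|=N_*$. This is a contradiction.
\end{proof}

\subsection{Random walk interpretation at low frequencies}

Let $\widehat m_j:=\min(m_j,1/2)$, so that $1-\widehat m_j\in[1/2,2]$. For small complex $\tau$, write $\bA(e^\tau)=\operatorname{diag}(e^\tau-\widehat m_j)\,(\Id-K(\tau))$, where $K$ is tridiagonal with
\[
K_{j,j-1}=\frac{\alpha_j+\beta_je^\tau}{e^\tau-\widehat m_j},\qquad K_{jj}=\frac{m_j-\widehat m_j}{e^\tau-\widehat m_j},\qquad K_{j,j+1}=\frac{\lambda_j}{e^\tau-\widehat m_j}.
\]
The matrix $K(0)$ is stochastic, and an entry that vanishes at $\tau=0$ vanishes identically. The other entries have the form
\[
K_{jk}(\tau)=K_{jk}(0)\,e^{\psi_{jk}(\tau)},\qquad\psi_{jk}(\tau)=-t_{jk}\tau+\tfrac12v_{jk}\tau^2+O(\tau^3),
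\]
with $t_{jk},v_{jk}$ real, and with $\psi_{jk}$ holomorphic and uniformly bounded on a fixed disk. We have
\begin{equation}\label{times}
\eps/2\leq t_{jk}\leq2.
\end{equation}
Indeed, $t_{jj}$ and $t_{j,j+1}$ equal $1/(1-\widehat m_j)$, while $t_{j,j-1}=1/(1-\widehat m_j)-\beta_j/(\alpha_j+\beta_j)$. The latter is at least $1$ if $m_j\geq1/2$, and at least $(1-\beta_j-\lambda_j)/(\alpha_j+\beta_j+\lambda_j)$ otherwise.

This is the formalism of Markov renewal theory \cite{Cinlar}, where $t_{jk}$ and $v_{jk}$ are the mean and variance of the duration of a jump. Here, however, $v_{jk}$ can be negative, and so can its average over $k$. We restore positivity by grouping several jumps.

Let $(X_i)$ be the Markov chain with transition matrix $K(0)$, and let $\E_j$ denote expectation when $X_0=j$. Let $\Psi_i$, $\Theta_i$ and $V_i$ be the sums of $\psi$, $t$ and $v$ over the first $i$ jumps. Fix $L:=\lceil8/\eps^2\rceil$, and let $\sigma_*$ be the exit time from $J:=\{j-L+1,\dots,j+L-1\}$. Given an integer $H\geq1$, let $\nu$ be uniform on $\{1,\dots,H\}$ and independent of the chain. Put $\sigma:=\min(\nu,\sigma_*)$ and
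\[
\wt K_{jk}(\tau):=\E_j\left[e^{\Psi_\sigma(\tau)};\,X_\sigma=k\right].
\]
As above, the nonzero entries can be written $\wt K_{jk}(0)e^{\wt\psi_{jk}(\tau)}$, with Taylor coefficients $\wt t_{jk}$ and $\wt v_{jk}$. The disk and the bound for $\wt\psi_{jk}$ depend only on $H$, because $e^{\wt\psi_{jk}}$ is an average of the functions $e^{\Psi_\sigma}$, with $\sigma\leq H$. Differentiating gives $\wt t_{jk}=\E_j[\Theta_\sigma\,|\,X_\sigma=k]\in[\eps/2,2H]$ and
\begin{equation}\label{W}
W_H:=\sum_k\wt K_{jk}(0)\,\wt v_{jk}=\sum_k\Big(\wt K_{jk}''(0)-\frac{\wt K_{jk}'(0)^2}{\wt K_{jk}(0)}\Big)=\E_j\left[(\Theta_\sigma-\wt t_{jX_\sigma})^2\right]+\E_j[V_\sigma],
\end{equation}
with the convention $0/0=0$.

\begin{lem}\label{lem:var}
There are $H_*$ and $w>0$, depending only on $\eps$, such that for every sequence in $\cP_\eps$ and every $j$, some $H\leq H_*$ satisfies $W_H\geq w$.
\end{lem}

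\begin{proof}
The number $W_H$ depends only on the triples in $J$, which range over a compact set. It is continuous in them, since $\wt K_{jk}$ is a polynomial in the entries of $K$ and $|\wt K_{jk}'(0)|\leq2H\wt K_{jk}(0)$. By compactness, it suffices to find, for each fixed choice of these triples, one $H$ with $W_H>0$. In the rest of this proof, constants may depend on that choice.

\medskip
\emph{Case 1: $\sigma_*=\infty$ with positive probability.} On this event, $\sigma=\nu$. The numbers $\Theta_1,\dots,\Theta_H$ are $\eps/2$-separated by \eqref{times}, while $\wt t_{jk}$ takes at most $2L+1$ values. For $H$ large, at least half of the $\Theta_i$ are thus at distance at least $cH$ from all these values. By \eqref{W}, $W_H\geq cH^2-CH$, which is positive for $H$ large.

\medskip
\emph{Case 2: $\sigma_*<\infty$ almost surely.} At the layers of $J$ that the chain started from $j$ cannot reach before $\sigma_*$, replace the triple by $(1/4,0,1/4)\in\cP_\eps$. This does not change $W_H$. The chain can now leave $J$ from every layer, so $\sigma_*$ has an exponential moment. The functions
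\[
h_k^\pm(\tau):=\E_k\left[e^{\Psi_{\sigma_*}(\tau)};\,X_{\sigma_*}=j\pm L\right]
\]
are therefore holomorphic near $\tau=0$. They solve \eqref{harm} in $J$ with $z=e^\tau$, and they equal $1$ at $j\pm L$ and $0$ at $j\mp L$. Write $h_j^\pm(\tau)=p^\pm\exp(-t^\pm\tau+\frac12v^\pm\tau^2+O(\tau^3))$, omitting a function that vanishes identically. Then $\sum_\pm p^\pm=1$, and $\sum_\pm p^\pm t^\pm=\E_j[\Theta_{\sigma_*}]\geq\eps L/2$.

As $H\to\infty$, dominated convergence in the second expression of \eqref{W} gives
\[
W_H\longrightarrow W_\infty:=\sum_\pm p^\pm v^\pm.
\]
For the indices with $\wt K_{jk}(0)\to0$, we use here that $\wt K_{jk}'(0)^2/\wt K_{jk}(0)\leq\E_j[\Theta_\sigma^2;X_\sigma=k]\to0$. It remains to prove $W_\infty>0$.

Let $\delta:=\eps/4$, and define new triples by
\begin{equation}\label{prime}
\alpha_k':=\alpha_k+\delta(\alpha_k+\beta_k),\qquad\beta_k':=\beta_k,\qquad\lambda_k':=(1+\delta)\lambda_k.
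\end{equation}
They lie in $\cP_{\eps/2}$, since $\alpha_k+\beta_k+\lambda_k\leq2$. The corresponding operators are $\bB'=\bB$ and $\bL'=(1+\delta)\bL$. Hence $\bA'(e^{\mbi\omega})=(1+\delta)\bA(e^\tau)$, where
\[
\tau=\log\frac{\delta+e^{\mbi\omega}}{1+\delta}=\mbi x-\frac\delta2x^2+O(x^3),\qquad x:=\frac\omega{1+\delta}.
\]
For small $\omega>0$, apply Lemma~\ref{lem:max} with the new triples to a combination of $h^+$ and $h^-$ with suitable unimodular coefficients. This gives $|h_j^+(\tau)|+|h_j^-(\tau)|\leq1/\cos(\omega/4)$, that is,
\[
1+\frac{x^2}2\Big(\delta\sum_\pm p^\pm t^\pm-W_\infty\Big)+O(x^3)\leq1+\frac{(1+\delta)^2x^2}{32}.
\]
Letting $x\to0$, we find $W_\infty\geq\eps^2L/8-(1+\delta)^2/16>0$.
\end{proof}

For each row $j$, choose $H$ as in Lemma~\ref{lem:var}. This defines a matrix $\wt K(\tau)$. From now on, constants depend only on $\eps$. Put $R_{jk}(\tau):=\E_j[\sum_{i<\sigma}e^{\Psi_i(\tau)}\mathbf 1_{X_i=k}]$. The event $\{i<\sigma\}$ depends only on $\nu$ and $X_0,\dots,X_i$, so the Markov property and a telescoping sum give $R(\Id-K)=\Id-\wt K$. Thus
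\begin{equation}\label{factor}
\Id-\wt K(\tau)=E(\tau)\,(e^\tau-\bT),\qquad E(\tau):=R(\tau)\operatorname{diag}(e^\tau-\widehat m_j)^{-1}\bB.
\end{equation}
The operator $E(\tau)$ is holomorphic and bounded by $C$ on a fixed disk.

Let $(Y_N)$ be the chain with transition matrix $\wt K(0)$. Let $\wt\Psi_N$, $\wt\Theta_N$ and $\wt V_N$ be the sums of $\wt\psi$, $\wt t$ and $\wt v$ over its first $N$ jumps. Then
\begin{equation}\label{paths}
(\wt K(\tau)^Nu)_j=\E_j\left[e^{\wt\Psi_N(\tau)}u_{Y_N}\right].
\end{equation}
The increments of $\wt V_N$ are bounded and have conditional mean at least $w$. Azuma's inequality \cite{Azuma} states that a martingale started at $0$, with increments bounded by $C$, is below $-y$ at time $N$ with probability at most $e^{-y^2/(2NC^2)}$. So the event $\mathcal B_N:=\{\wt V_N<wN/2\}$ has probability at most $e^{-2\kappa N}$, for some $\kappa>0$.

For small $\tau=\eta+\mbi\omega$ with $\eta\geq0$, we have
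\[
\Re\wt\Psi_N(\tau)\leq-\tfrac12\eps N\eta+\tfrac12\wt V_N(\eta^2-\omega^2)+CN|\tau|^3.
\]
We can therefore fix $r\in(0,1)$ such that all the expansions and bounds above hold for $|\tau|\leq2r$ and such that, for $|\tau|\leq r$ and $\eta\geq0$,
\begin{equation}\label{good}
\Re\wt\Psi_N\leq\kappa N\ \text{ always},\qquad\Re\wt\Psi_N\leq-cN(\eta+\omega^2)\ \text{ outside }\mathcal B_N.
\end{equation}
By \eqref{paths}, $\|\wt K(\tau)^N\|\leq e^{-\kappa N}+e^{-cN(\eta+\omega^2)}$. Hence the series
\begin{equation}\label{neumann}
\sum_{N\geq0}\wt K(\tau)^NE(\tau)
\end{equation}
converges for $\Re\tau\geq0$ and $0<|\tau|\leq r$. By \eqref{factor}, its sum is a left inverse of $e^\tau-\bT$.

\subsection{The uniform bound: proof of Theorem~\ref{thm:depth}(a)}

\paragraph{Location of the spectrum.} By Lemma~\ref{lem:circle} and \eqref{neumann}, for every sequence in $\cP_\eps$, the operator $z-\bT$ is bounded below at each point of
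\[
\Omega:=\{|z|=1,\ z\neq1\}\cup\{e^\tau\,:\,\Re\tau\geq0,\ 0<|\tau|\leq r\}.
\]
Multiplying all triples by $x\in[0,1]$ keeps them in $\cP_\eps$, and gives a norm continuous path $\bT_x$ from $\Id$ to $\bT$. For $z\in\Omega$, the set of $x$ for which $z-\bT_x$ is invertible is open and contains $0$. It is also closed, because a limit of invertible operators that is bounded below is invertible. So $\Omega$ lies in the resolvent set of every $\bT_x$.

The set $\Omega$ contains the boundary curve of $\{|z|\leq1\}\cup\{e^\tau:|\tau|\leq r\}$. The spectral projection of $\bT_x$ for the exterior of this curve is continuous in $x$ and vanishes at $x=0$, so it vanishes for all $x$. The spectrum of $\bT$ is thus contained in $\{|z|<1\}\cup\{1\}$, and \eqref{neumann} equals $(e^\tau-\bT)^{-1}$.

For $z$ on the unit circle and outside a fixed neighborhood of $1$, the norm of $(z-\bT)^{-1}$ is bounded independently of the triples. Otherwise, we could translate approximate null vectors and pass to the limit in the vectors, the triples and $z$. This would give a nonzero bounded solution of \eqref{harm}, contrary to Lemma~\ref{lem:circle}.

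\paragraph{Splitting of the frequencies.} Let $\|u\|\leq1$ and $0<\eta\leq\min(r/2,1/(n+1))$. With $\tau=\eta+\mbi\omega$, Cauchy's formula reads
\[
\bT^nu=\frac1{2\pi}\int_{-\pi}^\pi e^{(n+1)\tau}(e^\tau-\bT)^{-1}u\,\md\omega.
\]
Fix a smooth function $\chi$, supported in $|\omega|<r/2$ and equal to $1$ near $0$. As $\eta\to0$, the part of the integral carrying the factor $1-\chi$ has a limit of norm at most $C$, by the previous paragraph. By \eqref{paths} and \eqref{neumann}, the $j$th component of the other part is $\frac1{2\pi}\sum_{N\geq0}\E_j[\mathcal I_N]$, where
\[
\mathcal I_N:=\int\chi(\omega)\,e^{(n+1)\tau+\wt\Psi_N(\tau)}\,(E(\tau)u)_{Y_N}\,\md\omega.
\]
We bound this sum uniformly in $j$, $n$ and $\eta$. We have $|\mathcal I_0|\leq C$, and $\E_j[|\mathcal I_N|;\mathcal B_N]\leq Ce^{-\kappa N}$ by \eqref{good}.

For $N\geq1$ and outside $\mathcal B_N$, write the integrand as $e^{\mbi(n+1-\wt\Theta_N)\omega}g(\omega)$. The first two $\omega$-derivatives of $\wt\Psi_N(\tau)+\mbi\wt\Theta_N\omega$ are $O(N|\tau|)$ and $O(N)$. Since $|\tau|^2\leq\eta+\omega^2$, \eqref{good} gives
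\[
|g|+\frac{|g''|}N\leq C(1+N|\tau|^2)\,e^{-cN(\eta+\omega^2)}\leq Ce^{-cN\omega^2/2}.
\]
Estimating the integral directly, or after two integrations by parts, we get
\[
|\mathcal I_N|\leq\frac C{\sqrt N}\min\Big(1,\frac N{(n+1-\wt\Theta_N)^2}\Big).
\]

\paragraph{Summation along a path.} Fix a path of $Y$, and let $N_0\geq1$ minimize $|n+1-\wt\Theta_N|$ over $N\geq1$. The increments of $\wt\Theta_N$ are at least $\eps/2$, so
\[
|n+1-\wt\Theta_N|\geq\tfrac12|\wt\Theta_N-\wt\Theta_{N_0}|\geq\tfrac\eps4|N-N_0|.
\]
It remains to bound $\sum_{N\geq1}N^{-1/2}\min(1,N/(N-N_0)^2)$ independently of $N_0$. The terms with $N\leq N_0/2$ are $O(N_0^{-3/2})$, and those with $N\geq2N_0$ are $O(N^{-3/2})$. The others sum to at most $CN_0^{-1/2}\sum_{k\in\Z}\min(1,N_0/k^2)\leq C$. Taking expectations and letting $\eta\to0$ gives $\|\bT^nu\|\leq C$. This completes the proof of Theorem~\ref{thm:depth}.\qed

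\subsection{Networks with a constant input layer}

A layer with triple $(0,0,0)$ keeps its value, and a layer with $\lambda_j=0$ receives nothing from above. These are the boundary conditions used in \cite{FFV} for a constant input and for the top layer. Theorem~\ref{thm:depth}(a) therefore covers finite and semi-infinite networks with a constant input, with a bound independent of the depth. It also tells us when the input invades the network.

\begin{cor}\label{cor:prop}
Consider layers $j\geq1$ with triples in $\cP_\eps$, $\lambda_j>0$ and $\alpha_j+\beta_j>0$. Let $e_0^n=s_0$ for all $n$, and $e_j^0=0$ for $j\geq1$. Put $r_0:=1$ and $r_k:=\prod_{i=1}^k(\alpha_i+\beta_i)/\lambda_i$.
\begin{itemize}
\item If $\sum_kr_k=\infty$, then $e_j^n\to s_0$ as $n\to\infty$, for every $j$.
\item If $\sum_kr_k<\infty$, then $e_j^n\to s_0\sum_{k\geq j}r_k\big/\sum_{k\geq0}r_k$, uniformly in $j$.
\end{itemize}
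\end{cor}

\begin{proof}
Use the triple $(0,0,0)$ for $j\leq0$. With \eqref{prime}, we have $\bT=(\delta\,\Id+\bT')/(1+\delta)$, and the powers of $\bT'$ are bounded by Theorem~\ref{thm:depth}(a). We now use a classical averaging argument (see \cite{FW}): $\bT^n$ is a binomial average of these powers, and consecutive binomial laws are at $\ell^1$ distance $O(n^{-1/2})$. Hence $\|\bT^{n+1}-\bT^n\|\to0$.

Every pointwise limit point $u$ of $(e^n)$ is thus bounded and stationary, with $u_0=s_0$. Stationarity means that $u_{k+1}-u_k=r_k(u_1-u_0)$. If $\sum r_k=\infty$, this forces $u\equiv s_0$.

If $\sum r_k<\infty$, the announced limit is stationary and tends to $0$ as $j\to\infty$. It suffices to show that $\bT^n\to0$ strongly on the space of sequences that vanish for $j\leq0$ and tend to $0$ at $+\infty$. The operators $\bB^{\pm1}$ and $\bL$ act on this space, and the convergence holds on the range of $\bT-\Id=\bB^{-1}\bL$. Since the powers of $\bT$ are bounded, we only need $\bL$ to have dense range. If $y\in\ell^1$ annihilates that range, then $(\alpha_{k+1}+\beta_{k+1})y_{k+1}-\lambda_ky_k$ is independent of $k\geq0$. It tends to $0$, so it vanishes. As $\lambda_0=0$, induction gives $y_k=0$ for all $k\geq1$.
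\end{proof}

For identical layers, the first case is $\alpha+\beta\geq\lambda$, and the second gives the profile $s_0((\alpha+\beta)/\lambda)^j$, in agreement with \cite{FFV}.

\section{Discussion}

\subsection{Contributions}

For recurrences that vary in time within a class $\mathscr A_M$, Theorem~\ref{thm:time} replaces the local expansion \eqref{thomee} by a necessary and sufficient condition, and gives the order of the stability constant. Corollary~\ref{cor:sums} shows that the dispersive terms excluded by \eqref{thomee} are harmless exactly when they cancel over time at a specified rate.

For predictive coding networks that vary in depth, Theorem~\ref{thm:depth} shows that the condition $\alpha+\lambda\leq1$ of the homogeneous theory is no longer sufficient. One must also control $\beta+\lambda$. Once both sums stay uniformly below $1$, no relation between neighboring layers is needed.

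\subsection{Biological interpretations}

Within this linear model, stability survives arbitrarily fast modulation of the hyper-parameters in the range of Corollary~\ref{cor:timemodel}, provided that all areas are modulated together. It also survives arbitrary fixed differences between areas within $\cP_\eps$. The constraint $\beta_j+\lambda_j\leq1$ already appears as a design choice in \cite{Choksi}, and Theorem~\ref{thm:depth}(b) gives a dynamical reason for it. By Corollary~\ref{cor:prop}, the invasion of a heterogeneous hierarchy by a stimulus depends on the products of the ratios $(\alpha_j+\beta_j)/\lambda_j$. A stimulus can therefore pass through areas where feedback dominates.

\subsection{Limitations and future extensions}

The two theorems cannot be merged on the whole of $\cP_\eps$ for small $\eps$. At step $n$, use the triple $(4/5,4/5,0)$ in the layers $j\equiv n\pmod3$ and $(0,0,0)$ elsewhere. For $3$-periodic data, the successive updated values satisfy $x_n=\frac85x_{n-1}-\frac35x_{n-3}$. The characteristic polynomial $(x-1)(x^2-\frac35x-\frac35)$ has a root greater than $1$, so activity can grow exponentially.

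We have not classified the networks whose triples reach or approach the boundary $\max(\alpha,\beta)+\lambda=1$. Theorem~\ref{thm:depth}(b) says that the region cannot be enlarged past this boundary if all combinations of layers are allowed. Particular networks outside the region may still be stable, as the homogeneous case shows. The constant $C_\eps$ comes from compactness arguments and is not explicit. General connection matrices, transmission delays and nonlinear activations are not treated.

\subsection{Conclusion}

In the identity case, the marginal stability established in \cite{FFV} extends to hyper-parameters that vary freely in time, or freely in depth, within the explicit ranges of Corollary~\ref{cor:timemodel} and Theorem~\ref{thm:depth}. Both ranges can be checked one step or one layer at a time.

\end{document}
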